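# A short proof of the performance guarantee for IS-DESPOT

Claude

*Autonomous unpublished manuscript*

**Abstract**

IS-DESPOT plans in a partially observable Markov decision process (POMDP) by optimizing a policy tree on $K$ importance-sampled scenarios. Its main guarantee, due to Luo, Bai, Hsu and Lee, bounds the true value of every policy tree in terms of its estimated value and its size. The known proof passes through an auxiliary POMDP, Haussler's deviation inequality, Cayley's formula and a union bound over tree sizes. We give a self-contained proof consisting of one geometric series and one application of Markov's inequality. The resulting bound is stronger, as $K$ disappears from the logarithm in the size penalty. We also prove the accompanying near-optimality theorem, and show that the weight constant in the published bound needs a correction when the initial state is importance-sampled.

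**Keywords**

POMDP, importance sampling, policy trees, Occam bound

## 1. Introduction

A planner that evaluates many policies on the same few simulations may select one that was merely lucky. DESPOT (Somani et al., 2013; Ye et al., 2017) guards against this by penalizing large policy trees. IS-DESPOT (Luo et al., 2019) keeps the penalty, but draws its simulations from an importance distribution that favors rare and consequential events. Theorem 1 of Luo et al. justifies the penalty by bounding, for all policies at once, how far an estimated value can exceed the true one. Their Theorem 2 deduces that the selected policy competes with an optimal one.

This paper proves both theorems from first principles (see Section 3). The idea is to attach to each policy a nonnegative random variable of mean at most 1, which is large when that policy is overestimated. A weighted sum of these variables has mean at most 2. The sum is therefore rarely large, and when it is small, so is each of its terms.

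The proof also identifies the weight constant that the guarantee needs. The published constant is valid when initial states are drawn from the belief, as the published proof implicitly assumes. For a general initial distribution the constant must account for the initial weight. Our theorems cover both cases, and an example shows that the correction is necessary (see Section 4).

## 2. Background

### 2.1. POMDP preliminaries

Consider a POMDP with state space $S$, finite action set $A$, finite observation set $Z$, initial belief $b_0$ and discount factor $\gamma\in(0,1)$. Action $a$ in state $s$ earns $R(s,a)\in[0,R_{\max}]$, where $R_{\max}>0$. The next state and observation then have probability, or density, $p(s',z\mid s,a)$. Since $b_0$ is fixed throughout, we write the value of a policy $\pi$ as

$$V_\pi=\mathbb E_p\sum_{t\ge0}\gamma^tR(s_t,a_{t+1}).$$

A *policy tree* is specified by its internal nodes. These form a prefix-closed set of observation sequences, each labeled with an action. The agent follows the labels while its observation sequence lies in this set. When it leaves the set, at a leaf or along a missing branch, it switches to a fixed default policy $\pi_0$.

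The size $|\pi|$ is the number of internal nodes, so $\pi_0$ is the only policy of size 0. For $D\ge1$, let $\Pi_D$ be the finite set of policy trees of height at most $D$. Their internal nodes have depths in $\{0,\dots,D-1\}$.

### 2.2. Importance sampling

Suppose that we simulate $\pi$ using distributions $q_0$ and $q$ in place of $b_0$ and $p$, each positive wherever the distribution it replaces is positive. The importance weight after $t$ steps and the weighted return are

$$w_t=\frac{b_0(s_0)}{q_0(s_0)}\prod_{j=1}^{t}\frac{p(s_j,z_j\mid s_{j-1},a_j)}{q(s_j,z_j\mid s_{j-1},a_j)},\qquad G^\pi=\sum_{t=0}^{D-1}\gamma^t\,w_t\,R(s_t,a_{t+1}).\tag{1}$$

Let $W\ge1$ be any finite upper bound on $w_0,\dots,w_{D-1}$ that holds for all policies, and put

$$M=\frac{R_{\max}W}{1-\gamma}.$$

Write $\rho=\sup p/q$ and $\rho_0=\sup b_0/q_0$, both of which are at least 1. We can always take $W=\rho_0\rho^{D-1}$ if it is finite. We can thus take the constant $W_{\max}=\rho^D$ of Luo et al. whenever $\rho_0\le\rho$, and in particular when $q_0=b_0$.

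Multiplication by $w_t$ turns the simulated law of the first $t$ steps into their true law. Hence $\mathbb E\,G^\pi$ is the true expected discounted reward of the first $D$ steps. The remaining steps contribute between $0$ and $\gamma^DR_{\max}/(1-\gamma)$, so

$$0\le G^\pi\le M,\qquad V_\pi-\gamma^DM\le\mathbb E\,G^\pi\le V_\pi.\tag{2}$$

### 2.3. Related work

The closest earlier argument, and the simplest one we know of, is the analysis of DESPOT by Somani et al. (2013), also given by Ye et al. (2017). It bounds the number of policies of size $n$ by $n^{n-2}(|A||Z|)^n$ through Cayley's formula. It then applies a relative deviation inequality of Haussler (1992, Lemma 9) with a separate threshold for each size, and takes a union bound. Luo et al. (2019) obtain their first theorem by applying that result to a POMDP with modified dynamics and rewards. For the proof of their second, they refer to Somani et al. Later analyses, such as Lim et al. (2023) and Kong and Indelman (2026), treat other sampling-based planners.

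The tools used here are established ones. Penalizing a hypothesis by its description length is the Occam principle of Blumer et al. (1987). Applying Markov's inequality to a weighted sum of exponential moments is a standard PAC-Bayesian step (Catoni, 2007; McAllester, 2013). Logarithms of the form $\ln(1+\alpha x)$ are applied to importance-weighted quantities by Sakhi et al. (2024). The encoding of a tree by its sequence of depths is classical (Beyer and Hedetniemi, 1980). Our deduction of Theorem 2 from Theorem 1 follows the outline of Somani et al., with an elementary lower-tail estimate as in Maurer (2003). The contribution of this paper is to combine these tools into a direct proof, which also gives a sharper bound.

## 3. The guarantee for IS-DESPOT

### 3.1. Overview

Two observations drive the proof. First, a policy tree can be written down by giving a depth, an observation and an action for each internal node. This yields

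$$\sum_{\pi\in\Pi_D}(D|A||Z|)^{-|\pi|}\le2.$$

Second, a product of $K$ independent copies of $1+\alpha G^\pi/M$ has mean at most $e^{\alpha KV_\pi/M}$. Each factor is linear in $G^\pi$, so this follows directly from equation (2), with no concentration inequality.

### 3.2. DESPOT with importance sampling

A *scenario* consists of a state drawn from $q_0$ and the random numbers that drive a simulator for $q$, together with any that $\pi_0$ needs. It determines one simulated run of every policy. IS-DESPOT draws $K\ge1$ independent scenarios. If $G_i^\pi$ is the weighted return of $\pi$ in scenario $i$, the estimated value is

$$\hat V_\pi=\frac1K\sum_{i=1}^KG_i^\pi,$$

as in equations (7) and (9) of Luo et al. For a fixed $\pi$, the variables $G_1^\pi,\dots,G_K^\pi$ are independent copies of $G^\pi$. We need no independence across time steps or across policies.

The DESPOT $\mathcal T$ of height $D$ consists of the histories that these scenarios generate under all action sequences. The set $\Pi_{\mathcal T}$ of policies derived from it consists of those $\pi\in\Pi_D$ in which every internal node is reached by some scenario under $\pi$. The union of $\Pi_{\mathcal T}$ over all possible samples is denoted $\Pi_{b_0,D,K}$, and is a subset of $\Pi_D$.

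### 3.3. Analysis

The first theorem controls overestimation for all policy trees of height at most $D$, whether or not they come from a DESPOT. Both theorems are proved in the Appendix.

**Theorem 1.** *Let $\tau,\alpha\in(0,1)$ and $C\ge D|A||Z|$. With probability at least $1-\tau$, all $\pi\in\Pi_D$ simultaneously satisfy*

$$V_\pi\ \ge\ (1-\alpha)\hat V_\pi-M\,\frac{\ln(2/\tau)+|\pi|\ln C}{\alpha K}.\tag{3}$$

To recover Theorem 1 of Luo et al., take $C=KD|A||Z|$ and $W=W_{\max}$. Since $V_\pi\ge V_\pi/(1+\alpha)$, we may divide the right side of (3) by $1+\alpha$. Enlarging $2/\tau$ to $4/\tau$ then gives their bound for all $\pi\in\Pi_{b_0,D,K}$:

$$V_\pi\ \ge\ \frac{1-\alpha}{1+\alpha}\hat V_\pi-\frac{R_{\max}W_{\max}}{(1+\alpha)(1-\gamma)}\cdot\frac{\ln(4/\tau)+|\pi|\ln(KD|A||Z|)}{\alpha K}.\tag{4}$$

Taking $C=D|A||Z|$ instead removes $K$ from the logarithm.

The second theorem compares a maximizer of the right side of (3) with any fixed competitor.

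**Theorem 2.** *Let $\tau,\alpha,C$ be as in Theorem 1. Let $\pi^*$ be a policy tree of finite size, chosen independently of the scenarios. Let $\hat\pi$ maximize*

$$J(\pi)=(1-\alpha)\hat V_\pi-M\,\frac{|\pi|\ln C}{\alpha K}$$

*over $\Pi_{\mathcal T}$. With probability at least $1-\tau$,*

$$V_{\hat\pi}\ \ge\ (1-\alpha)V_{\pi^*}-M\left(\frac{\ln(4/\tau)+|\pi^*|\ln C}{\alpha K}+(1-\alpha)\Big(\sqrt{\frac{2\ln(2/\tau)}{K}}+\gamma^D\Big)\right).\tag{5}$$

For $C=KD|A||Z|$ and $W=W_{\max}$, the objective in Theorem 2 of Luo et al. is $J/(1+\alpha)$, which has the same maximizers as $J$. Their inequality (13) follows by taking $\pi^*$ optimal, dividing the right side of (5) by $1+\alpha$, and enlarging $4/\tau$ to $8/\tau$. If the optimal policy has infinite size, their inequality is vacuous.

## 4. Discussion

The restriction on $W_{\max}$ in Section 2.2 cannot simply be dropped. Luo et al. allow $q_0\ne b_0$ in their algorithm, but their proof uses $w_t\le\rho^t$, which omits the initial weight. For arbitrary $q_0$, inequality (4) with $W_{\max}=\rho^D$ is false.

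To see this, take one action, one observation, and two absorbing states with rewards 0 and 1. Let $b_0$ be uniform, $q=p$, $K=D=1$ and $\gamma=\alpha=1/2$. Then $W_{\max}=1$ and $V_\pi=1$. Let $q_0$ give the rewarding state probability $10^{-3}$, and set $\tau=10^{-3}/2$. With probability $2\tau$ we have $\hat V_\pi=500$, and the right side of (4) is then

$$\tfrac{500}{3}-\tfrac83\ln8000>142.$$

Replacing $W_{\max}$ by $\rho_0\rho^{D-1}$ repairs both published theorems, by Theorems 1 and 2 above.

Luo et al. also use two variants of the estimator. Our proofs apply unchanged to both, provided that $W$ bounds $w_D$ as well, as $W_{\max}$ does when $q_0=b_0$.

- The first line of their equation (7) weights every reward by $w_D$. This leaves the mean of $G^\pi$ unchanged, and (2) still holds.
- Their equation (10) stops the sum in (1) at the time $\sigma$ when the run leaves the tree or reaches depth $D$. It then adds $\gamma^\sigma w_\sigma$ times the value of the default policy from $s_\sigma$. This return lies in $[0,M]$. Its mean equals $V_\pi$ for $\pi\in\Pi_D$, and is at least $V_\pi-\gamma^DM$ for every $\pi$. These are the only parts of (2) that the proofs use.

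Like the two published theorems, our results concern unnormalized importance sampling.

## 5. Conclusion

The main guarantee for IS-DESPOT follows from a depth-first listing of policy trees and Markov's inequality. Importance sampling enters only through the range and the mean of a single weighted return. The structure of the DESPOT is needed only in the near-optimality theorem, where a competing policy is pruned to the sampled nodes.

## A. Appendix: Proofs

### A.1. Theorem 1

*Proof.* List the internal nodes of $\pi\in\Pi_D$ in depth-first preorder. Record the action at the root, and the depth, last observation and action at every other node. This record determines $\pi$, because the parent of a node is the latest earlier node whose depth is one less. So at most $(D-1)^{n-1}(|A||Z|)^n$ policies have size $n\ge1$, where $0^0=1$. Hence

$$\sum_{\pi\in\Pi_D}C^{-|\pi|}\ \le\ 1+\sum_{n\ge1}\frac1D\Big(1-\frac1D\Big)^{n-1}=2.\tag{6}$$

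Define

$$Y=\sum_{\pi\in\Pi_D}C^{-|\pi|}\,e^{-\alpha KV_\pi/M}\prod_{i=1}^K\Big(1+\frac{\alpha G_i^\pi}{M}\Big).$$

By independence and (2), the product has mean at most $(1+\alpha V_\pi/M)^K\le e^{\alpha KV_\pi/M}$. Thus $\mathbb E\,Y\le2$ by (6). By Markov's inequality, with probability at least $1-\tau$, the sum $Y$ and hence each of its terms is at most $2/\tau$.

On this event, take the logarithm of each term. Since $\alpha G_i^\pi/M\in[0,\alpha]$, and $\ln(1+y)\ge y-y^2\ge(1-\alpha)y$ for $y\in[0,\alpha]$, every $\pi\in\Pi_D$ satisfies

$$\frac{\alpha K}{M}\Big((1-\alpha)\hat V_\pi-V_\pi\Big)-|\pi|\ln C\ \le\ \ln\frac2\tau.$$

This is (3). □

### A.2. Theorem 2

*Proof.* Keep those internal nodes of $\pi^*$ that have depth less than $D$ and are reached by some scenario. They form a policy $\pi'\in\Pi_{\mathcal T}$ that runs exactly as $\pi^*$ does for $D$ steps in every sampled scenario. Thus $\hat V_{\pi'}=\hat V_{\pi^*}$ and $|\pi'|\le|\pi^*|$, which gives $J(\hat\pi)\ge J(\pi')\ge J(\pi^*)$. By Theorem 1 with $\tau/2$ in place of $\tau$, with probability at least $1-\tau/2$,

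$$V_{\hat\pi}\ \ge\ J(\hat\pi)-\frac{M\ln(4/\tau)}{\alpha K}\ \ge\ (1-\alpha)\hat V_{\pi^*}-M\,\frac{\ln(4/\tau)+|\pi^*|\ln C}{\alpha K}.\tag{7}$$

Let $X_i=G_i^{\pi^*}/M\in[0,1]$, let $\mu=\mathbb E X_i$, and put $\varepsilon=\sqrt{2\ln(2/\tau)/K}$. From $e^{-y}\le1-y+y^2/2$ for $y\ge0$, we get

$$\mathbb E\,e^{-\varepsilon X_i}\le1-\varepsilon\mu+\varepsilon^2/2\le e^{-\varepsilon\mu+\varepsilon^2/2}.$$

Markov's inequality for $e^{-\varepsilon\sum_iX_i}$ now gives

$$\Pr\Big(\frac1K\sum_iX_i<\mu-\varepsilon\Big)\le e^{K\varepsilon(\mu-\varepsilon)}\,e^{K(-\varepsilon\mu+\varepsilon^2/2)}=e^{-K\varepsilon^2/2}=\frac\tau2.$$

By (2), $M\mu\ge V_{\pi^*}-\gamma^DM$. So, with probability at least $1-\tau/2$,

$$\hat V_{\pi^*}\ \ge\ V_{\pi^*}-M(\varepsilon+\gamma^D).\tag{8}$$

Inequalities (7) and (8) hold together with probability at least $1-\tau$, and substituting (8) into (7) gives (5). □
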